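# Polynomial-time causal discovery of linear non-Gaussian acyclic models with bows and nonlinear latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that alternate regression with independence tests can find causal directions in the presence of latent confounders. Their guarantees of exact recovery exclude bows, which are pairs of variables with both a direct effect and a common confounder, and their cost grows exponentially with the degree of the graph. This paper gives an algorithm that has neither restriction. It applies to linear acyclic models with any number of independent confounders whose effects are additive but may be nonlinear. Under a generic rank condition on the fourth cumulants, and in the absence of path cancellation, it uses polynomial time and polynomially many samples. Whenever the confounded pairs are identifiable, it finds them, together with every identifiable causal coefficient. We also give a necessary and sufficient graphical condition for identifying the whole model. Almost all patterns of confounding satisfy it. Finally, we show that methods based on covariance regression cannot obtain these guarantees, and that two natural extensions of the problem are NP-hard.

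**Keywords:** Causal discovery, Latent confounders, Cumulants, Computational complexity

## 1. Introduction

An analyst with observational data would like to know which variables cause which, and which pairs share an unobserved cause. Conditional independence answers these questions only up to Markov equivalence [1]. LiNGAM [2] uses linearity and non-Gaussianity to identify the whole graph, but it assumes that there are no latent confounders.

One line of work treats the confounders as additional independent components. It uses overcomplete independent component analysis [3, 4, 5], or cumulants whose order grows with the number of confounders [6, 7]. These methods require every confounder to act linearly.

A second line searches for independent residuals. It includes ParceLiNGAM [8] and the repetitive causal discovery (RCD) of Maeda and Shimizu [9]. RCD aims to mark the confounded pairs and to orient the remaining edges. When its tuning parameter gives several answers, Maeda and Shimizu keep the one with the fewest confounded pairs. Wang and Drton [10] found a graph on which RCD fails. Their method, BANG, generically recovers every graph without bows, using polynomially many tests when the degree is bounded. Liu et al. [11] extended it to multidirected edges.

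Tramontano et al. [12] showed that the independence of residuals can identify coefficients even on bows. However, they take the graph as known, and they estimate the coefficients by minimizing a nonconvex dependence measure. This leaves a basic question. Can the information in independent residuals be extracted efficiently when the graph is unknown, has bows, and has large degree?

This paper answers the question for additive confounders. The method does not search for independent residuals. The fourth cumulants determine a space of symmetric matrices, and rescaling one structural error maps this space to itself. The infinitesimal form of this symmetry is a linear equation, which we use as a least squares loss. Repeated regression under this loss gives the causal order, the coefficients, and the confounded pairs.

Several ingredients come from earlier work. The range of the fourth cumulant operator was used for source separation by Cardoso [13]. Other zero patterns of cumulants are studied in [14]. Computing a Lie algebra of symmetries to find hidden coordinates is a technique from algebraic computation [15, 16]. The inclusion of neighborhoods that governs our results also defines the removable ancestors of [12], and it describes the automorphisms of Lie algebras built from graphs [17].

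The contributions are as follows:

- We give a polynomial-time algorithm that is sound for every acyclic graph. Whenever the confounded pairs are identifiable, it finds a model with the fewest confounded pairs (Theorem 2). Its sample complexity is polynomial (Theorem 3).
- We characterize the graphs for which all coefficients are identifiable without knowledge of the graph (Theorem 1).
- We give an identifiable model with four variables on which methods such as RCD and BANG find no independence at all (Theorem 4).
- We prove that the problem becomes NP-hard if either the rank condition or the graphical condition of Theorem 2 is dropped (Theorem 5).

## 2. Problem definition

### 2.1. Data generation process

The observed variables $x_1,\dots,x_p$ follow

$$
x_i=\sum_j b_{ij}x_j+\varepsilon_i,\qquad \varepsilon_i=\sum_{k=1}^q g_{ik}(f_k)+e_i. \tag{1}
$$

The matrix $B=(b_{ij})$ is acyclic, and $b_{ij}\ne0$ is drawn as $x_j\to x_i$. The latent confounders $f_k$ and the external effects $e_i$ are mutually independent. Each $g_{ik}(f_k)$ and each $e_i$ has mean zero and a finite fourth moment, and may be zero. The number $q$, the dimensions of the $f_k$, and the measurable functions $g_{ik}$ are unknown and unrestricted. The model of [9] has $g_{ik}(f_k)=\lambda_{ik}f_k$.

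The *children* of $f_k$ are the variables $x_i$ for which $g_{ik}(f_k)$ is not almost surely zero. For $i\ne j$, put $c_{ij}=1$ if $x_i$ and $x_j$ are children of a common confounder, and $c_{ij}=0$ otherwise. Let $C=(c_{ij})$, and let $|C|$ be the number of confounded unordered pairs. Bows are allowed.

Put $W=I-B$ and $A=W^{-1}=(a_{ij})$, so that $x=A\varepsilon$. Every variable counts as its own ancestor. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $\mathbf 1_i$ for the $i$th unit vector.

The *cumulant operator* $\mathcal K$ acts on symmetric $p\times p$ matrices by

$$
(\mathcal KM)_{ij}=\sum_{k,l}\operatorname{cum}(x_i,x_j,x_k,x_l)\,M_{kl}.
$$

It is self-adjoint for the Frobenius inner product.

**Assumption 1 (rank condition).** $\operatorname{rank}\mathcal K=p+|C|$.

**Assumption 2 (no cancellation).** $a_{ij}\ne0$ whenever $x_j$ is an ancestor of $x_i$.

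Assumption 2 holds for almost all coefficients. Section 3.2 shows that $p+|C|$ is the largest possible rank and that it is attained generically. Both assumptions are in force for the true model unless stated otherwise.

Two numbers describe the conditioning of the problem:

$$
\kappa=\|A\|\,\|W\|,\qquad \tau=\min\{|a_{ij}|:a_{ij}\ne0\}.
$$

Since $A$ and $W$ have unit diagonal, $\tau\le1$ and $1\le\|A\|,\|W\|\le\kappa$.

### 2.2. Research goals

Any acyclic coefficient matrix fits the data if all pairs may be confounded. We therefore use the selection rule of [9].

**Definition 1.** A model of the form (1) is *minimal* if it generates the distribution of $x$ with the smallest possible number of confounded pairs. A quantity is *identifiable* if it has the same value in all minimal models.

By Lemma 1 below, the true model is minimal, and the minimal models are exactly those that generate the distribution and satisfy Assumption 1. Assumption 2 is not imposed on competing models. Our goal is to compute $C$ and the entries of $B$ whenever they are identifiable. These include the two targets of RCD: the confounded pairs and the arrows between unconfounded pairs.

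The answer depends on the following relation.

**Definition 2.** Let $N_i=\{i\}\cup\{j:c_{ij}=1\}$. Variable $i$ *dominates* $j$ if $N_j\subseteq N_i$. The two are *twins* if $N_i=N_j$. An arrow $x_i\to x_j$ is *reversible* if $i$ dominates $j$ and the arrow is the only directed path from $x_i$ to $x_j$. It is *strictly reversible* if, in addition, $i$ and $j$ are not twins.

Domination is reflexive and transitive. If $i$ dominates $j\ne i$, then $c_{ij}=1$. We will also use the following fact:

$$
\text{if $i$ dominates $i'$, $j$ dominates $j'$, and $j'\in N_{i'}$, then $j\in N_i$.} \tag{2}
$$

Indeed, $j'\in N_i$, and hence $i\in N_{j'}\subseteq N_j$.

## 3. Proposed method

### 3.1. The framework

Let $\Pi$ be the orthogonal projector onto the range of $\mathcal K$. For a $p\times p$ matrix $X$, let $D_X$ be the map $M\mapsto XM+MX^\top$ on symmetric matrices. Define

$$
\ell(X)=\|(I-\Pi)D_X\Pi\|_F.
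$$

This vanishes exactly when $D_X$ preserves the range of $\mathcal K$.

The algorithm receives an orthogonal projector $\hat\Pi$ and a tolerance $\zeta\ge0$ such that

$$
\|\hat\Pi-\Pi\|\le\frac{\zeta}{4\sqrt p},\qquad \sqrt\zeta\le\frac{\tau}{30p\kappa^5}. \tag{3}
$$

Exact cumulants correspond to $\zeta=0$. Let $\hat\ell$ be $\ell$ with $\hat\Pi$ in place of $\Pi$, and put

$$
L(X)=\bigl(\hat\ell(X)^2+\zeta^2\|X\|_F^2\bigr)^{1/2}.
$$

Minimizing $L$ over an affine space is a linear least squares problem.

For a set $S$ of variables, let $\mathcal P_S$ consist of the matrices $X$ with $X_{SS}=I$ whose columns outside $S$ vanish. Their free entries play the role of regression coefficients of the other variables on $x_S$.

> **Algorithm 1.**
>
> 1. *Ordering.* Maintain an ordered partition of the variables, starting with a single block. For $i,k$ in a block $J$, minimize $L(X)$ over the block lower triangular matrices for which row $i$ of $X_{JJ}$ is $\mathbf 1_k^\top$. Write $k\preceq i$ if the minimum is at most $\sqrt\zeta$. Replace $J$ by the equivalence classes of $\preceq$, in an order compatible with $\preceq$. Repeat until no block splits.
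> 2. *Regression.* For each block $J$, let $S$ be the union of the earlier blocks. Let $\hat X$ be the minimizer of $L$ over $\mathcal P_S$ with least Frobenius norm. Take the rows $J$ of $\hat X$ as the rows $J$ of $\hat B$.
> 3. *Confounded pairs.* Let $\hat w_i^\top$ be row $i$ of $I-\hat B$. For $i\ne j$, set $\hat c_{ij}=1$ if $i$ and $j$ share a block, or if $\|\hat\Pi(\hat w_i\hat w_j^\top+\hat w_j\hat w_i^\top)\|_F>\sqrt\zeta$. Otherwise set $\hat c_{ij}=0$.

There are fewer than $p$ splits. The algorithm therefore solves $O(p^3)$ least squares problems, each in at most $p^2$ unknowns. The number of arithmetic operations is polynomial in $p$, regardless of the degree of the graph and the number of confounders.

### 3.2. The rank condition and the loss

Let $\mathcal S_C$ be the space of symmetric matrices with $M_{ij}=0$ whenever $j\notin N_i$. Its dimension is $p+|C|$. Write $\mathcal A(M)=AMA^\top$, and let $\mathcal K_\varepsilon$ be the cumulant operator of $\varepsilon$.

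**Lemma 1.** In every model of the form (1), the range of $\mathcal K$ is contained in $\mathcal A(\mathcal S_C)$. Hence $|C|\ge\operatorname{rank}\mathcal K-p$, and Assumption 1 says that the two spaces are equal.

*Proof.* Cumulants add over independent summands. If $j\notin N_i$, each independent summand of $\varepsilon$ vanishes in coordinate $i$ or in coordinate $j$. Thus $\operatorname{cum}(\varepsilon_i,\varepsilon_j,\varepsilon_k,\varepsilon_l)=0$ for all $k,l$, and the range of $\mathcal K_\varepsilon$ lies in $\mathcal S_C$. Multilinearity gives $\mathcal K=\mathcal A\mathcal K_\varepsilon\mathcal A^*$. ∎

Assumption 1 therefore says that $\mathcal K_\varepsilon$ is invertible on $\mathcal S_C$. It does not involve $B$.

**Lemma 2.** Fix the children of each confounder. Assumption 1 holds in each of the following cases.

1. Every confounder is scalar and acts linearly on two children, and the fourth cumulants of all $f_k$ and $e_i$ are nonzero and have the same sign.
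2. The fourth cumulant tensors of the $e_i$ and of the vectors $(g_{ik}(f_k))_i$, indexed by the children of $f_k$, lie outside the zero set of a certain nonzero polynomial.
3. The $f_k$ are uniform on $[0,1]$, the $g_{ik}$ are centered polynomials of a sufficiently large fixed degree, and their coefficients together with the fourth cumulants of the $e_i$ avoid a certain null set.

*Proof.* (1) Write $\varepsilon=\sum_s v_sz_s$, where the $z_s$ are the independent scalar sources. Then

$$
\mathcal K_\varepsilon M=\sum_s\operatorname{cum}_4(z_s)\,\langle v_sv_s^\top,M\rangle\,v_sv_s^\top.
$$

The coefficients have one sign, so the range is the span of the $v_sv_s^\top$. The external effects supply the diagonal matrices. Each confounder then supplies the off-diagonal entry of its pair.

(2) The determinant of $\mathcal K_\varepsilon$ on $\mathcal S_C$ is a polynomial in these tensors. Assign each confounded pair $\{i,j\}$ to one of its confounders. Let the effect of a confounder be the sum of $(\mathbf 1_i+\mathbf 1_j)z_{ij}$ over its assigned pairs. Take the $z_{ij}$ and $e_i$ independent and uniform on $[-1,1]$. By (1), the determinant is nonzero at this point.

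(3) Each random vector in the preceding example can be realized as a bounded measurable function of one uniform variable. Approximate these functions by polynomials in $L^4$. The determinant remains nonzero. It is therefore a nonzero polynomial in the stated parameters. ∎

Case 1 includes the simulation model of [9] for all nonzero loadings. Cases 2 and 3 allow any number of children.

Assumption 1 does exclude some linear models, such as $x_i=f+e_i$ for $i=1,2,3$. In that example, the rule of fewest confounded pairs itself selects a wrong model, because $x_3-x_2$ is independent of $x_1$.

The next lemma is the basis of the method. Let $\mathcal D$ be the space of matrices $Y$ with $Y_{ij}=0$ unless $i$ dominates $j$. For any $Y$, let $Y^\circ$ be obtained by setting to zero all entries $(i,j)$ for which $i$ dominates $j$. Thus $Y-Y^\circ\in\mathcal D$.

**Lemma 3.** Let $Y=WXA$. Then $\ell(X)=0$ if and only if $Y\in\mathcal D$. Moreover,

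$$
\|Y^\circ\|_F\le\kappa^2\ell(X)\le\sqrt2\,\kappa^2L(X), \tag{4}
$$

and

$$
L(X)\le\sqrt2\,\zeta\|X\|_F\quad\text{if }Y\in\mathcal D. \tag{5}
$$

*Proof.* Since $XA=AY$, we have $D_X\mathcal A=\mathcal AD_Y$.

Suppose that $Y\in\mathcal D$, $M\in\mathcal S_C$, and $k\notin N_i$. If $Y_{ij}\ne0$, then $k\notin N_j$, so $M_{jk}=0$. Hence $(YM)_{ik}=0$, and likewise $(YM)_{ki}=0$. Thus $D_Y$ preserves $\mathcal S_C$, and $\ell(X)=0$ by Lemma 1.

Now let $Y$ be arbitrary, and let $\Pi_0$ be the orthogonal projector onto $\mathcal S_C$. Lemma 1 gives $\Pi\mathcal A\Pi_0=\mathcal A\Pi_0$ and $(I-\Pi_0)\mathcal A^{-1}\Pi=0$. Therefore

$$
(I-\Pi_0)D_Y\Pi_0=(I-\Pi_0)\mathcal A^{-1}\,(I-\Pi)D_X\Pi\,\mathcal A\Pi_0.
$$

The Frobenius norm of this map is at most $\kappa^2\ell(X)$.

To bound it from below, use the orthonormal basis $U_{jj}=\mathbf 1_j\mathbf 1_j^\top$ and $U_{jk}=(\mathbf 1_j\mathbf 1_k^\top+\mathbf 1_k\mathbf 1_j^\top)/\sqrt2$. Whenever $i$ does not dominate $j$, choose $k\in N_j\setminus N_i$. Then $U_{jk}\in\mathcal S_C$, $U_{ik}\perp\mathcal S_C$, and $i\notin\{j,k\}$. Row $i$ of $U_{jk}$ is zero, so

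$$
\langle U_{ik},D_YU_{jk}\rangle=\sqrt2\,(YU_{jk})_{ik}=
\begin{cases}Y_{ij}&(j\ne k),\\ \sqrt2\,Y_{ij}&(j=k).\end{cases}
$$

The sets $\{i,k\}$ and $\{j,k\}$ intersect in $\{k\}$, so they determine $(i,j)$. Different pairs $(i,j)$ thus give different entries of $(I-\Pi_0)D_Y\Pi_0$. This proves the first inequality of (4), and with it the equivalence.

Finally, $\|D_X\|_F\le2\sqrt p\,\|X\|_F$. By (3),

$$
|\hat\ell(X)-\ell(X)|\le2\|\hat\Pi-\Pi\|\,\|D_X\|_F\le\zeta\|X\|_F.
$$

This gives the second inequality of (4), and (5). ∎

The constants in (4) do not depend on the degree of the graph.

### 3.3. Finding the causal order

**Lemma 4.** Throughout Step 1, $\preceq$ is a preorder and no arrow points to an earlier block. If no arrow is strictly reversible, each final block consists of twins.

*Proof.* Assume that no arrow points to an earlier block of the current partition. Then $A$ and $W$ are block lower triangular. Also, a directed path between two members of a block stays within that block.

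Fix a block $J$. For $i\in J$, let $M_i$ be the set of its ancestors in $J$. Let $\Delta_i$ be the set of members of $J$ dominated by some member of $M_i$. We claim that

$$
k\preceq i\iff M_k\subseteq\Delta_i. \tag{6}
$$

For block lower triangular $X$ and $Y=WXA$, we have $A_{JJ}Y_{JJ}=X_{JJ}A_{JJ}$. The constraint in Step 1 is therefore equivalent to

$$
\sum_{l\in M_i}a_{il}Y_{lj}=a_{kj}\qquad(j\in J). \tag{7}
$$

*Case 1: $M_k\subseteq\Delta_i$.* For each $j\in M_k$, choose $l\in M_i$ dominating $j$, and set $Y_{lj}=a_{kj}/a_{il}$. Set all other entries to zero. Then $Y\in\mathcal D$ satisfies (7), and $\|Y\|_F\le\kappa/\tau$. By (5) and (3),

$$
L(AYW)\le\sqrt2\,\zeta\kappa^2/\tau\le\sqrt\zeta.
$$

*Case 2: some $j\in M_k$ lies outside $\Delta_i$.* All entries $Y_{lj}$ in equation (7) for this $j$ belong to $Y^\circ$. The Cauchy–Schwarz inequality gives $\tau\le\kappa\|Y^\circ\|_F$. By (4), every feasible $X$ satisfies

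$$
L(X)\ge\frac{\tau}{\sqrt2\,\kappa^3}>\sqrt\zeta.
$$

This proves (6). Since domination is transitive, (6) is equivalent to $\Delta_k\subseteq\Delta_i$, so $\preceq$ is a preorder. An arrow $x_k\to x_i$ within $J$ gives $M_k\subseteq M_i$, and hence $k\preceq i$. Thus no arrow points backward after the split.

In a final block, all the sets $\Delta_i$ coincide. Since $i\in\Delta_i$, they equal $J$. A member with no parent in $J$ therefore dominates all of $J$.

Let $R$ be the set of members that dominate all of $J$. They are twins. Suppose that $R\ne J$. In a fixed causal order, let $j$ be the first member of $J\setminus R$. It has a parent in $J$; let $i$ be the last such parent. Then $i\in R$. A longer path from $x_i$ to $x_j$ would enter $x_j$ through a later parent in $J$, so there is none. Hence $x_i\to x_j$ is strictly reversible. ∎

### 3.4. Finding the coefficients

**Lemma 5.** There is a matrix $B'$, whose arrows all point to strictly later blocks, with the following properties. Let $w_i'^\top$ be row $i$ of $I-B'$, and put $T=(I-B')A$.

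1. $\|\hat w_i-w_i'\|\le2\sqrt p\,\kappa^4\zeta$, and both vectors have norm at most $3\sqrt p\,\kappa$.
2. $T$ is lower triangular with unit diagonal in a causal order of the true model.
3. If the block of $i$ consists of twins, row $i$ of $T$ is supported on the variables that $i$ dominates.

*Proof.* Fix $J$ and $S$ as in Step 2. Since $A$ and $W$ are block lower triangular, $X\in\mathcal P_S$ if and only if $WXA\in\mathcal P_S$.

Let $I_S$ be the diagonal indicator matrix of $S$, and put $X^*=AI_SW$. Then $X^*\in\mathcal P_S$ and $\|X^*\|_F\le\sqrt p\,\kappa$. By (5),

$$
L(\hat X)\le L(X^*)\le\sqrt{2p}\,\kappa\zeta.
$$

It follows that $\|\hat X\|_F\le\sqrt{2p}\,\kappa$. For $\zeta=0$, this bound follows instead from the choice of least norm.

Put $\hat Y=W\hat XA$, $Y'=\hat Y-\hat Y^\circ$, and $X'=AY'W$. Then $Y'\in\mathcal P_S\cap\mathcal D$. By (4),

$$
\|\hat X-X'\|_F\le\kappa\|\hat Y^\circ\|_F\le2\sqrt p\,\kappa^4\zeta.
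$$

Take the rows $J$ of $X'$ as the rows $J$ of $B'$. Property 1 follows from these bounds and (3).

The rows $J$ of $T$ are those of $A(I-Y')$. The rows $S$ of $I-Y'$ vanish, so

$$
T_{JS}=-A_{JJ}Y'_{JS},\qquad T_{JJ}=A_{JJ},
$$

and the remaining entries of these rows are zero. This proves property 2 for any causal order that refines the partition. If $J$ consists of twins, they all dominate the same variables, including one another. Property 3 then follows from $Y'\in\mathcal D$. ∎

### 3.5. Identifying the confounded pairs

**Lemma 6.** If $c_{ij}=1$, then $\hat c_{ij}=1$. If $c_{ij}=0$ and the blocks of $i$ and $j$ both consist of twins, then $\hat c_{ij}=0$.

*Proof.* Let $\hat Q=\hat w_i\hat w_j^\top+\hat w_j\hat w_i^\top$, and define $Q$ in the same way from $w_i'$ and $w_j'$. By Lemma 5 and (3),

$$
\|\hat\Pi\hat Q-\Pi Q\|_F\le24p\kappa^5\zeta+\frac{\zeta}{4\sqrt p}\,18p\kappa^2\le29p\kappa^5\zeta\le\sqrt\zeta.
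$$

Let $t_i^\top$ be row $i$ of $T$. For $M\in\mathcal S_C$,

$$
\langle Q,\mathcal A(M)\rangle=2t_i^\top Mt_j. \tag{8}
$$

If $c_{ij}=1$, take $M=U_{ij}$. Since $T$ is triangular with unit diagonal, (8) equals $\sqrt2(T_{ii}T_{jj}+T_{ij}T_{ji})=\sqrt2$. As $\|\mathcal A(U_{ij})\|_F\le\kappa^2$, we obtain $\|\Pi Q\|_F\ge\sqrt2/\kappa^2>2\sqrt\zeta$. Hence $\hat c_{ij}=1$.

In the second case, $i$ and $j$ lie in different blocks, because twins are confounded. By Lemma 5(3) and (2), expression (8) vanishes for all $M\in\mathcal S_C$. Hence $\Pi Q=0$ and $\hat c_{ij}=0$. ∎

## 4. Performance evaluation

This section compares the output with what is identifiable, bounds the required sample size, and proves the two kinds of lower bound.

### 4.1. Soundness and completeness

**Lemma 7.** An acyclic matrix $B'$ belongs to a model that generates the distribution of $x$ with $|C|$ confounded pairs if and only if there is a permutation $\pi$ with the following property: for each $k$, row $k$ of $T=(I-B')A$ is supported on the variables that $\pi(k)$ dominates. In that case, the model can be chosen with $c'_{kl}=c_{\pi(k)\pi(l)}$.

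*Proof.* Suppose that such a model exists. It satisfies Assumption 1. Put $W'=I-B'$. Lemma 3, applied to this model, gives $\ell(W'^{-1}\mathbf 1_k\mathbf 1_k^\top W')=0$. Applied to the true model, it then gives

$$
T^{-1}\mathbf 1_k\mathbf 1_k^\top T\in\mathcal D.
$$

Since $\det T^{-1}\ne0$, there is a permutation $\pi$ with $(T^{-1})_{\pi(k)k}\ne0$ for all $k$. Row $\pi(k)$ of the displayed matrix is a nonzero multiple of row $k$ of $T$. This gives the required support.

Conversely, let $\varepsilon'=T\varepsilon$, so that $x=B'x+\varepsilon'$. Treat each independent summand of $\varepsilon$ as a confounder. If its image under $T$ is nonzero in coordinates $k\ne l$, then (2) gives $c_{\pi(k)\pi(l)}=1$. Thus $c'_{kl}\le c_{\pi(k)\pi(l)}$, and Lemma 1 forces equality. ∎

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

1. If $C$ is identifiable, then no arrow is strictly reversible.
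2. $B$ is identifiable if and only if the following condition holds, in which case $C$ is also identifiable.

> **(D)** Whenever $i$ dominates $j\ne i$, some directed path from $x_i$ to $x_j$ passes through a third variable.

*Proof.* Let $W_i$ denote row $i$ of $W$. Suppose that $i$ dominates $j\ne i$ and that (D) fails for this pair.

*Case 1: there is no directed path from $x_i$ to $x_j$.* Some causal order places $j$ before $i$. Replace $W_i$ by $W_i+W_j$. The result is acyclic and has unit diagonal. By Lemma 7, it gives a different minimal model.

*Case 2: the arrow $x_i\to x_j$ is the only such path.* List first the ancestors of $j$ other than $i$ and $j$, then $i$, and then $j$. This extends to a causal order. Put

$$
W'_j=W_j+b_{ji}W_i,\qquad W'_i=-W_j/b_{ji},
$$

and keep the other rows. The new matrix has unit diagonal. It is triangular when $i$ and $j$ are interchanged in the order. By Lemma 7, it gives a minimal model in which the arrow is reversed and the labels $i,j$ are interchanged in $C$. If $i$ and $j$ are not twins, this changes $C$.

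We have proved part 1 and the necessity of (D).

Now assume (D), and let $B'$, $T$, and $\pi$ describe a minimal model as in Lemma 7. A variable dominates only its descendants. After its rows are permuted by $\pi$, the invertible matrix $T$ is therefore triangular. Hence $T_{k\pi(k)}\ne0$ for every $k$.

We use induction along a causal order of $B'$. Suppose that an initial segment $S$ is closed under true ancestors, and that for each $l\in S$ we have $\pi(l)=l$ and row $l$ of $T$ is $\mathbf 1_l^\top$. Let $k$ be the next variable, and put $i=\pi(k)\notin S$.

No descendant of $i$ lies in $S$, so $T_{kj}=0$ for $j\in S$. Row $k$ of $B'$ is supported on $S$, so $T_{kj}=a_{kj}$ for $j\notin S$. By Assumption 2, the support of row $k$ of $T$ is the set $Z$ of ancestors of $k$ outside $S$. Thus $i\in Z$, and $i$ dominates all of $Z$.

Suppose that $Z\ne\{i\}$, and let $j$ be the first member of $Z\setminus\{i\}$ in a true causal order. By (D), a path from $x_i$ to $x_j$ has an intermediate variable. That variable is an earlier member of $Z\setminus\{i\}$, which is impossible.

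Hence $Z=\{i\}=\{k\}$, and the induction continues. We conclude that $T=I$ and $B'=B$. Lemma 1 then gives $C'=C$. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 and condition (3) hold. Algorithm 1 uses polynomially many arithmetic operations and has the following properties.

1. For every graph, each confounded pair is reported, and no arrow points to an earlier block.
2. Suppose that no arrow is strictly reversible, as is the case whenever $C$ is identifiable. Then $\hat C=C$, and there is a minimal model with confounded pairs $C$ and coefficient matrix $B'$ such that
$$
\|\hat B-B'\|_F\le2p\kappa^4\zeta.
$$
In particular, every identifiable coefficient is recovered to this accuracy.
3. Under (D), $\hat C=C$ and $\|\hat B-B\|_F\le2p\kappa^4\zeta$.

*Proof.* Part 1 follows from Lemmas 4 and 6. In part 2, every block consists of twins by Lemma 4. Lemma 6 gives $\hat C=C$. The matrix $B'$ of Lemma 5 belongs to a minimal model by Lemma 7, with $\pi$ the identity. The bound follows by summing over the rows. Condition (D) excludes reversible arrows, so part 3 follows from part 2 and Theorem 1. ∎

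With exact cumulants, the output in part 2 is itself a minimal model. The algorithm therefore attains both targets of RCD whenever they are jointly identifiable.

Condition (D) holds automatically if no variable dominates another. For a uniformly random $C$, a given $i$ dominates a given $j\ne i$ with probability $\frac12(3/4)^{p-2}$. Thus, for all but a fraction $p^2(3/4)^p$ of the confounding patterns, the whole model is recovered for every directed acyclic graph. This includes the complete one, in which every confounded pair is a bow. Sparse patterns without domination include cycles of length at least four and rectangular grids with at least two rows and two columns.

Prior knowledge can identify further models.

**Corollary 1.** Let $\zeta=0$.

1. Suppose that the true model has no bows. Repeat Step 2 with the constraints $X_{ij}=0$ for $i\in J$, $j\in S$, and $\hat c_{ij}=1$. The result is $B$.
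2. Suppose that the directed graph is known. Run Step 2 on singleton blocks in a causal order, requiring $X_{ij}=0$ when $J=\{i\}$ and $j$ is not a parent of $i$. The result is correct in every entry on which the minimal models supported on this graph agree.

*Proof.* (1) A reversible arrow is a bow. Hence $\hat C=C$, and the blocks consist of twins and contain no arrows. The rows $J$ of $X^*$ in Lemma 5 are then those of $B$, so $X^*$ is feasible and has zero loss.

By the proof of Lemma 5, every solution of zero loss gives a row $W_i-\sum_jY_{ij}W_j$, where the sum runs over the $j\in S$ dominated by $i$. Suppose that some $Y_{ij}$ is nonzero, and take the last such $j$ in a causal order. Since $c_{ij}=1$, we have $b_{ij}=0$. Entry $j$ of the row is therefore $-Y_{ij}$, which violates the constraint.

(2) Again $X^*$ is feasible. The proof of Lemma 5 applies, and by Lemma 7 the output is a minimal model. It is supported on the given graph. ∎

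### 4.2. Performance on finite samples

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that $\mathbb E x_i^8\le\mu$ for all $i$. Let $\gamma>0$ be a lower bound on the absolute values of the nonzero eigenvalues of $\mathcal K$, and let $0<\delta<1$.

From $n$ independent observations, form the plug-in estimate $\hat{\mathcal K}$ using the sample moments of orders two and four. Let $\hat\Pi$ be its spectral projector for the eigenvalues of absolute value greater than $\gamma/2$. Set

$$
\zeta=\frac{120\,p^{5/2}}{\gamma}\sqrt{\frac{\mu}{n\delta}}.
$$

There is an absolute constant $c$ such that, if

$$
n\ge c\,\frac{p^9\kappa^{20}\mu}{\gamma^2\tau^4\delta},
$$

then all conclusions of Theorem 2 hold with probability at least $1-\delta$.

*Proof.* Put $r=\sqrt{2/(n\delta)}$. Since $\gamma\le\|\mathcal K\|\le4p^2\sqrt\mu$, we may assume $r\le1$.

By Markov's inequality, with probability at least $1-\delta$, the fourth moment tensor has Frobenius error at most $p^2\sqrt\mu\,r$ and the covariance matrix has error at most $p\mu^{1/4}r$. The covariance matrix itself has Frobenius norm at most $p\mu^{1/4}$. Each of the three products of covariances in the fourth cumulant therefore has error at most $3p^2\sqrt\mu\,r$. Hence

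$$
\|\hat{\mathcal K}-\mathcal K\|\le10p^2\sqrt\mu\,r\le\eta:=\frac{\gamma\zeta}{8\sqrt p}.
$$

For sufficiently large $c$, the second inequality of (3) holds, and $\eta<\gamma/4$. By Weyl's inequality, $\hat\Pi$ and $\Pi$ have the same rank, and $\|(I-\hat\Pi)\hat{\mathcal K}\|\le\eta$. Writing $\Pi=\mathcal K\mathcal K^+$ with the pseudoinverse $\mathcal K^+$, we obtain

$$
\|\hat\Pi-\Pi\|=\|(I-\hat\Pi)\mathcal K\mathcal K^+\|\le\frac{2\eta}{\gamma}=\frac{\zeta}{4\sqrt p}.
$$

Thus (3) holds. ∎

The coefficient error is of order $n^{-1/2}$. We have not optimized the other exponents.

### 4.3. Comparison with regression and independence tests

The remaining proofs use the Darmois–Skitovich theorem [18, 19]: two linear forms in finitely many independent, nondegenerate, non-Gaussian variables are independent if and only if no variable has a nonzero coefficient in both.

A *covariance-based residual method* asks finitely many questions of the form "are $u^\top x$ and $v^\top x$ independent?", with $u,v\ne0$. Its questions and its output depend only on the covariance matrix and on earlier answers.

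With exact independence tests, ParceLiNGAM and BANG are of this kind. So is RCD on the models below. Its normality tests always reject there, and its dependence-minimizing regression can make a residual independent of the regressors only at the least squares coefficients.

**Theorem 4.** For every covariance-based residual method, there is a model with four variables and linear confounders that satisfies Assumptions 1 and 2 and condition (D), and on which the method finds no independence. The model has a unique causal order, but the method gives the same output for all its relabelings.

*Proof.* For $0<t<1/2$, put

$$
W=\begin{pmatrix}1&0&0&0\\ t&1&0&0\\ 0&t&1&0\\ t&-t^2&t&1\end{pmatrix},\qquad
A=\begin{pmatrix}1&0&0&0\\ -t&1&0&0\\ t^2&-t&1&0\\ -t-2t^3&2t^2&-t&1\end{pmatrix}.
$$

The matrix $\Omega=WW^\top$ satisfies $\Omega_{13}=\Omega_{24}=0$, $\Omega_{12}=\Omega_{23}=\Omega_{14}=t$, and $\Omega_{34}=t-t^3$. It is strictly diagonally dominant.

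Give each of the pairs $12$, $23$, $34$, and $14$ its own confounder, with unit variance and both loadings equal to $\sqrt{\Omega_{ij}}$. Give the external effects the remaining variances. Take all sources uniform. Then $\operatorname{cov}(\varepsilon)=\Omega$ and $\operatorname{cov}(x)=I$ for every $t$. Assumption 1 follows from Lemma 2, and Assumption 2 can be read from $A$. The confounded pairs form a four-cycle, so (D) holds.

Suppose that $\alpha^\top\varepsilon$ and $\beta^\top\varepsilon$ are nonzero and independent. The external effects force $\alpha$ and $\beta$ to have disjoint supports. The confounders then exclude a confounded pair between these supports. Up to scale and order, the only independent pairs are therefore $(\varepsilon_1,\varepsilon_3)$ and $(\varepsilon_2,\varepsilon_4)$. Written in terms of $x$, either pair determines $t$.

Consider the finitely many questions asked when the covariance is $I$ and every answer is negative. For each labeling, each question has a positive answer for at most one $t$. Any other $t$ gives the required model. ∎

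### 4.4. Computational limits

**Theorem 5.**

1. Without Assumption 1, it is NP-hard to decide whether a minimal model has an unconfounded pair. This holds for $x=\Lambda f+e$ with a given rational matrix $\Lambda$ and sources uniform on $[-1,1]$.
2. Under Assumptions 1 and 2, with strictly reversible arrows allowed, no polynomial-time algorithm computes the coefficient matrix of a minimal model from the exact moments up to order four, unless $\mathrm P=\mathrm{NP}$.

*Proof.* Both reductions start from the following problem: given $2m-1$ distinct integers $t_s$, with $m\ge2$, decide whether some $m$ of them sum to zero.

This problem is NP-hard by reduction from Partition [20]. Given positive integers $d_1,\dots,d_m$, put $h=1+\sum_id_i$, and form the $2m$ distinct numbers $h3^i\pm d_i$. By uniqueness of base-three expansions, a subset sums to $H=h\sum_i3^i$ exactly when it takes one number from each pair and the signed $d_i$ cancel. Such subsets are closed under complementation, so one number may be deleted. Replace each remaining number $z$ by $mz-H$.

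(1) We use a construction from degeneracy testing [21, 22]. Put

$$
v_s=(1,t_s,\dots,t_s^{m-2},t_s^m)^\top\in\mathbb R^m.
$$

The determinant of $m$ of these vectors is a Vandermonde determinant times the sum of their $t_s$. If the first $m$ are linearly dependent, the instance is solved. Otherwise, change basis to make them the unit vectors. Let $x=\sum_sv_sz_s$ with independent uniform $z_s$. This has the form $\Lambda f+e$.

An unconfounded pair gives two independent nonzero forms $u^\top x$ and $u'^\top x$. Every $v_s$ is then orthogonal to $u$ or to $u'$. One of the two is orthogonal to at least $m$ of the vectors, so some $m$ of the $t_s$ sum to zero.

Conversely, choose $u\ne0$ orthogonal to $m$ dependent vectors, and $u'\ne0$ orthogonal to the other $m-1$. The unit vectors are among the $v_s$, so $u$ and $u'$ have disjoint supports. Choose $i,j$ with $u_i\ne0$ and $u'_j\ne0$. Replace rows $i$ and $j$ of the identity matrix by $u^\top/u_i$ and $u'^\top/u'_j$. The result is $I-B'$ for an acyclic model in which no source affects both errors $i$ and $j$.

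(2) Take observed variables $y_1,\dots,y_{2m-1},z_1,z_2$. Use as errors $z_1$, $z_2$, and

$$
\eta_d=\sum_st_s^dy_s,\qquad d=0,\dots,2m-2.
$$

Confound all pairs of the $\eta_d$. Confound $z_1$ with $\eta_{m-1}$ and with every $\eta_d$ for $d>m$. Confound $z_2$ with every $\eta_d$ for $d\ge m$. Give each error an external effect, and each of these pairs its own confounder with unit loadings. Take all sources uniform on $[-1,1]$.

The Vandermonde matrix is invertible, so this defines a distribution whose moments up to order four are rational and computable in polynomial time. The representation need not be acyclic. However, Lemmas 1, 2, and 7 and the equivalence in Lemma 3 use only that $W$ is invertible, so they apply.

The domination relations are as follows:

- Each of $z_1$ and $z_2$ dominates only itself.
- For $d\le m-2$, $\eta_d$ dominates exactly $\eta_0,\dots,\eta_{m-2}$.
- The error $\eta_{m-1}$ dominates these, itself, and $z_1$.
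- The error $\eta_m$ dominates $\eta_0,\dots,\eta_{m-2}$, itself, and $z_2$.
- For $d>m$, $\eta_d$ dominates every error.

Suppose that some $m$ of the $t_s$ sum to zero, and number them last. Put $h_s(t)=\prod_{l>s}(t-t_l)$. Assign to $y_s$ the error $\sum_lh_s(t_l)y_l/h_s(t_s)$, and keep $z_1$ and $z_2$. This system is acyclic. The polynomial $h_s$ of degree $m$ has no term $t^{m-1}$. By Lemma 7, the system is therefore a model that satisfies Assumption 1.

The total effects of $y_s$ on the $y_i$ with $i\ge s$ are proportional to $1/\prod_{l\ge s,\,l\ne i}(t_i-t_l)$. Indeed, these divided-difference weights annihilate every $h_r$ except $h_s$. They are nonzero, so Assumption 2 also holds.

Now take any minimal model for such an instance, and a causal order of it. By Lemma 7, the errors matched to $z_1$ and $z_2$ are multiples of these variables. The $m+1$ errors matched to $\eta_0,\dots,\eta_m$ therefore belong to distinct $y$-variables. One of them does not involve the last $m$ of the $y$-variables.

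The $y$-coefficients of this error are the values at the $t_s$ of a nonzero polynomial. By the domination relations, that polynomial either has degree less than $m$, or has degree $m$ and no term $t^{m-1}$. It has $m$ roots, so the second case holds and the roots sum to zero.

Thus any minimal model reveals a solution. Running a supposed algorithm for its polynomial time bound, and checking the resulting subset, would decide the NP-hard problem. ∎

## 5. Conclusion

We studied linear acyclic models with additive, possibly nonlinear, latent confounders. Under a generic rank condition, the search for independent residuals reduces to linear least squares. The resulting algorithm allows bows, arbitrary degree, and any number of confounders. It finds a model with the fewest confounded pairs whenever those pairs are identifiable, and it recovers the whole model whenever the whole model is identifiable. Outside the graphs covered by Theorem 2(2), finding a minimal model is NP-hard in general.

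The results have three limitations. First, Lemma 1 uses the additivity of independent confounders, so we do not cover all the dependent errors allowed in [10, 12]. Second, a few linear confounders with many children can violate the rank condition. Methods that assume linear confounding [3–7] apply in that case, and that assumption can identify more than Definition 1 does. Third, the evaluation is theoretical, and the exponents in the sample bound are large. Interacting confounders, sharper sample bounds, and performance on real data are left for future work.
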